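\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\Ec}{\check{\mathbb{E}}}

\begin{document}

\begin{center}
{\Large \textbf{A Short Proof of the Discretization Bound for\\[1mm] Martingale Posteriors of Diffusions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper concerns the time-discretization error of the martingale posterior that Yao, Jasra and Jiang \cite{yjj} constructed for diffusions observed at low frequency. Their main theorem bounds the mean square error by $\mathcal{O}(\Delta)$, uniformly over iterations, where $\Delta$ is the discretization step. We prove this bound, with an explicit constant, from one second moment estimate and Pythagoras' theorem. No bias estimate is required, and the forgetting assumption of \cite{yjj} is relaxed to Lipschitz stability in the parameter. The relaxation matters, because the forgetting assumption turns out to be incompatible with the martingale property. An exactly solvable example satisfies all of the relaxed assumptions and attains the rate.
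\\
\noindent\textbf{Keywords}: Martingale Posteriors, Diffusion Bridges, Time Discretization.
\end{abstract}

\section{Introduction}

Consider observations $x_0,\dots,x_T$, $T\geq 1$, taken at unit times from the $\mathbb{R}^d$-valued diffusion
\begin{equation}\label{eq:diff}
dX_t=\mu_\theta(X_t)dt+\sigma_\theta(X_t)dW_t,
\end{equation}
where $W$ is a Brownian motion and $\theta\in\Theta=\mathbb{R}^{d_\theta}$ is unknown. A martingale posterior \cite{fong,holmes} quantifies the uncertainty in $\theta$ by simulating future data and updating an estimate so that it forms a martingale. In the version of \cite{cui} the updates are driven by the score; see also \cite{fongyiu,xu,zhum}. The score of \eqref{eq:diff} is rarely available, so Yao, Jasra and Jiang \cite{yjj} estimate it with the guided bridges of \cite{schauer}, discretized at step $\Delta_l=2^{-l}$. Their Theorem 4.1 states that the resulting iterates stay within mean square distance $\mathcal{O}(\Delta_l)$ of the undiscretized ones.

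The only earlier proof that we know of is the one in \cite[Appendix A]{yjj}. It writes the error as a telescoping sum, a standard device in stability analysis (see \cite[Chapter 7]{delmoral} and, for stochastic flows, \cite{dms}), under a coupling for which the summands are assumed independent. Each summand is then split into three pieces. One chain of estimates controls the second moments, another controls the biases, and the latter enter a double sum of cross terms. Both chains invoke a forgetting assumption.

We retain from \cite{yjj} the coupling and the telescoping sum, which define the expectation in the theorem, as well as the observation that the summands after time $T$ are centred. Two remarks dispose of the rest. First, at most $T$ summands have a bias, so their cross terms cost at most a factor $T$ and the biases need not be estimated. Second, each local error in the parameter carries a step-size, and the step-sizes are square summable, so these errors need not be forgotten. What remains is a proof of two displays, under weaker hypotheses.

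The second remark also repairs the statement. A martingale remembers its starting point through its mean, and we show that the forgetting assumption of \cite{yjj} therefore cannot be met. Our proof of the bound makes no use of this inconsistency, and its hypotheses can be met.

The paper is arranged in the following way. Section \ref{sec:review} recalls the algorithm and Section \ref{sec:theory} states the results. Section \ref{sec:example} contains the example and Section \ref{sec:sum} concludes. The assumptions and proofs are in Appendix \ref{app:theory}.

\section{Review}\label{sec:review}

\subsection{Bridge Weights}

The formulae in this subsection are needed only for the example. Put $\Sigma_\theta=\sigma_\theta\sigma_\theta^\top$ and fix end points $x,x'$. Following \cite{schauer}, choose an auxiliary diffusion on $[0,1]$ with drift $\tilde\mu_\theta$, diffusion matrix $\tilde\Sigma_\theta$ satisfying $\tilde\Sigma_\theta(1,x')=\Sigma_\theta(x')$, and known transition density $\tilde f_\theta$. With $r(t,y)=\nabla_y\log\tilde f_{\theta,t,1}(x'|y)$, the guided bridge driven by a Brownian path $w$ solves
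\begin{equation}\label{eq:bridge}
dX_t^\circ=\{\mu_\theta(X_t^\circ)+\Sigma_\theta(X_t^\circ)r(t,X_t^\circ)\}dt+\sigma_\theta(X_t^\circ)dw_t,\qquad X_0^\circ=x.
\end{equation}
Its weight is
$$
R_\theta(x,w,x')=\tilde f_{\theta,0,1}(x'|x)\exp\Big\{\int_0^1L_\theta(t,X_t^\circ)dt\Big\},
$$
where $L_\theta=(\mu_\theta-\tilde\mu_\theta)^\top r+\tfrac12\mathrm{Tr}\{(\Sigma_\theta-\tilde\Sigma_\theta)(\nabla_y r+rr^\top)\}$. Replacing \eqref{eq:bridge} by its Euler--Maruyama scheme and the integral by its left Riemann sum, both with step $\Delta_l$, defines $R_\theta^l$.

\subsection{The Method}

Let $\mathbb{W}$ be Wiener measure and let $\pi^l_{\theta,x}$ be the probability proportional to $R^l_\theta(x,w,x')\mathbb{W}(dw)dx'$. Take step-sizes $\gamma_k>0$ with $\Gamma:=\sum_{k\geq1}\gamma_k^2<\infty$. The algorithm \textbf{MPD} of \cite{yjj} is the Markov chain $Z_k^l=(\theta_k^l,X_k^l)$, started at $(\theta_0,x_0)$, which moves from $Z_{k-1}^l=(\theta,x)$ as follows.
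\begin{enumerate}
\item If $k\leq T$, put $X_k^l=x_k$ and draw $\mathbf{W}$ from $\pi^l_{\theta,x}$ conditioned on $x'=x_k$. If $k>T$, draw $(\mathbf{W},X_k^l)$ from $\pi^l_{\theta,x}$.
\item Independently, draw $(\mathbf{V},U)$ from $\pi^l_{\theta,x}$.
\item Put $\theta_k^l=\theta+\gamma_k\mathsf{S}_k^l$, where
$\mathsf{S}_k^l=\nabla_\theta\log R_\theta^l(x,\mathbf{W},X_k^l)-\nabla_\theta\log R_\theta^l(x,\mathbf{V},U)$.
\end{enumerate}
The \emph{perfect} \textbf{MPD} $(\theta_k,X_k)$ has the same starting point and uses $R_\theta$ in place of $R^l_\theta$. We write $\theta_n(k,z)$ for its parameter at time $n$ when it is instead started from $z=(\theta,x)$ at time $k\leq n$.

\subsection{On the Martingale Property}

For $k>T$, an increment of either chain is a difference of two conditionally i.i.d.\ vectors, so it is conditionally centred once it is integrable. As in \cite{yjj}, whose proof also applies it to restarted chains, this martingale property is part of the setting. In particular,
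\begin{equation}\label{eq:mart}
\mathbb{E}[\theta_n(k,(\theta,x))]=\theta,\qquad T\leq k\leq n.
\end{equation}

\section{Theoretical Results}\label{sec:theory}

Let $\|\cdot\|$ be the Euclidean norm. Appendix \ref{app:ass} describes the coupling $\Ec$ of \cite{yjj} and the two assumptions made there: one-step accuracy (A1), with constant $C_1$, and forgetting (A2). It also states a stability condition (A2$'$), with constant $K$, of which (A2) is a special case.

\begin{theorem}\label{theo:main}
Assume (A1) and (A2) or, more generally, (A1) and (A2$\,'$). Then for every $l\in\mathbb{N}$
$$
\sup_{n\geq1}\Ec\left[\|\theta_n^l-\theta_n\|^2\right]\leq TC_1K(1+\Gamma)\,\Delta_l.
$$
\end{theorem}

Under (A1) and (A2) this is \cite[Theorem 4.1]{yjj}, with the constant made explicit. The proof, in Appendix \ref{app:prf}, uses neither of the first moment bounds in those assumptions. The next result, proved in Appendix \ref{app:prop}, explains why we work under (A2$'$).

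\begin{prop}\label{prop:forget}
Assumption (A2) is incompatible with the martingale property \eqref{eq:mart}.
\end{prop}

Formally, Proposition \ref{prop:forget} is already a complete proof of \cite[Theorem 4.1]{yjj}, as it shows that the hypotheses never hold. Such a proof says nothing about the algorithm. Theorem \ref{theo:main} is proved independently of it, and we now show that the version under (A2$'$) is not vacuous.

\section{Example}\label{sec:example}

Take $d=d_\theta=1$, $dX_t=\theta dt+dW_t$, fixed data, and Brownian motion as the auxiliary process. Then $r(t,y)=(x'-y)/(1-t)$ and $L_\theta=\theta r$, and \eqref{eq:bridge} is the bridge of \cite{delyon}. Let $\tau=1$ for the perfect chain and $\tau=1-\Delta_l$ for the discretized one. With $\varphi$ the standard normal density, both weights equal
$$
\varphi(x'-x)\exp\{\theta(x'-x-\theta\tau-w_\tau)\}.
$$
For $R_\theta$, integrate \eqref{eq:bridge} and use $X_1^\circ=x'$. For $R_\theta^l$, sum the Euler steps up to time $\tau$ and use $\Delta_l\,r(\tau,X_\tau^\circ)=x'-X^\circ_\tau$ for the last term of the Riemann sum.

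Under the weighted law, therefore, $x'\sim\mathcal{N}(x+\theta,1)$ and, independently, $w$ is a Brownian motion with drift $-\theta$ on $[0,\tau]$. The $\theta$-derivative of the log-weight is $x'-x-2\theta\tau-w_\tau$. Take mutually independent standard normals $\xi_k,\eta_k$ and Brownian motions $B_k,B_k'$, $k\geq 1$, and put $G_k=B_k'-B_k$. We drive every chain with these same variables, realizing step $k$ from $(\theta,x)$ as
$$
X_k=\begin{cases}x_k,&k\leq T,\\ x+\theta+\xi_k,&k>T,\end{cases}
\qquad
\theta_k=\theta+\gamma_k\{X_k-x-\theta-\eta_k+G_k(\tau)\}.
$$

In the notation of Appendix \ref{app:theory}, $\bar X_k=X_k^l$ and $\mathcal{D}_k=G_k(1)-G_k(1-\Delta_l)\sim\mathcal{N}(0,2\Delta_l)$, which gives (A1). With $p_{k,n}=\prod_{k<i\leq n\wedge T}(1-\gamma_i)$, an empty product being one,
$$
\theta_n(k,z)-\theta_n(k,z')=p_{k,n}(\theta-\theta')-\mathbb{I}_{\{k<n\wedge T\}}\gamma_{k+1}p_{k+1,n}(x-x').
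$$
The two coefficients take finitely many values and the second vanishes for $k\geq T$, which gives (A2$'$). The identity \eqref{eq:tele} holds pathwise. The summands $\mathcal{S}_k=p_{k,n}\gamma_k\mathcal{D}_k$ are independent, and the noise after time $k$ is independent of $(\bar Z_k,Z_k^l)$, so the coupling is of the required kind. Finally, for $n\geq T$,
$$
\Ec\left[\|\theta_n^l-\theta_n\|^2\right]=2\Delta_l\sum_{k=1}^np_{k,n}^2\gamma_k^2\geq 2\gamma_T^2\Delta_l.
$$
Hence the order $\Delta_l$ in Theorem \ref{theo:main} cannot be improved under its assumptions.

\section{Summary and Future Work}\label{sec:sum}

The discretization bound for \textbf{MPD} follows from second moments and orthogonality, with no need for bias estimates or for forgetting of the parameter. We have not tried to verify (A1) and (A2$'$) for general diffusions. The independence of the summands, inherited from \cite{yjj}, is also a strong requirement. It would be useful to replace all three by conditions on the coefficients of \eqref{eq:diff}.

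\appendix

\section{Theoretical Exposition}\label{app:theory}

\subsection{Notations and Conventions}

Fix $n,l\in\mathbb{N}$. Let $\bar Z_k=(\bar\theta_k,\bar X_k)$ be the result of one \emph{perfect} step from $Z^l_{k-1}$, with $\bar\theta_k=\theta_{k-1}^l+\gamma_k\bar{\mathsf{S}}_k$. Then
\begin{equation}\label{eq:local}
\bar\theta_k-\theta_k^l=\gamma_k\mathcal{D}_k,\qquad\mathcal{D}_k:=\bar{\mathsf{S}}_k-\mathsf{S}_k^l.
\end{equation}
Since $\theta_n(k,\bar Z_k)=\theta_n(k-1,Z_{k-1}^l)$, the error telescopes:
\begin{equation}\label{eq:tele}
\theta_n-\theta_n^l=\sum_{k=1}^n\mathcal{S}_k,\qquad\mathcal{S}_k:=\theta_n(k,\bar Z_k)-\theta_n(k,Z_k^l).
\end{equation}
Our index $k$ is $j+1$ in \cite{yjj}. We write $|\cdot|$ for the $L_1$-norm of a vector.

\subsection{Assumptions}\label{app:ass}

As in \cite[Appendix A.3]{yjj}, $\Ec$ refers to a coupling of the variables in \eqref{eq:tele}, whose existence is assumed, under which $\mathcal{S}_1,\dots,\mathcal{S}_n$ are independent. Given $(\bar Z_k,Z_k^l)=(z,z')$, the two terms of $\mathcal{S}_k$ are coupled runs $\theta_n(k,z)$ and $\theta_n(k,z')$ of the perfect chain, and (A2) and (A2$'$) refer to these runs. The bounds below are required for all $l$, all $1\leq k\leq n$ and all $z=(\theta,x)$, $z'=(\theta',x')$, with $C_1,C_2,K$ depending on none of these. The assumptions of \cite{yjj} are the following.\footnote{In \cite{yjj}, (A2) is displayed for $k\geq2$, but it is declared to hold for every summand and is applied at $k=1$ too, so we include that case. Proposition \ref{prop:forget} uses only $k\geq 2$, so it also settles the theorem under the narrower reading.}

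\begin{itemize}
\item[(\textbf{A1})] For some $C_1<\infty$,
$$
\max\left\{\Ec\left[\|\mathcal{D}_k\|^2\right],\ \left|\Ec[\mathcal{D}_k]\right|,\ \Ec\left[\|\bar X_k-X_k^l\|^2\right]\right\}\leq C_1\Delta_l.
$$
\item[(\textbf{A2})] For some $C_2<\infty$ and some non-negative summable sequence $(\alpha_m)_{m\geq0}$,
\begin{align*}
\Ec\left[\|\theta_n(k,z)-\theta_n(k,z')\|^2\right]&\leq C_2\alpha_{n-k+1}\left\{\|\theta-\theta'\|^2+\|x-x'\|^2\right\},\\
\left|\Ec\left[\theta_n(k,z)-\theta_n(k,z')\right]\right|&\leq C_2\alpha_{n-k+1}\left\{|\theta-\theta'|+|x-x'|\right\}.
\end{align*}
\end{itemize}
Our replacement for (A2) asks for no decay in the dependence on $\theta$.
\begin{itemize}
\item[(\textbf{A2}$'$)] For some $K<\infty$ and some $\beta_{k,n}\geq0$ with $\sum_{k=1}^n\beta_{k,n}\leq K$,
$$
\Ec\left[\|\theta_n(k,z)-\theta_n(k,z')\|^2\right]\leq K\|\theta-\theta'\|^2+\beta_{k,n}\|x-x'\|^2.
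$$
\end{itemize}
The first line of (A2) gives (A2$'$) with $\beta_{k,n}=C_2\alpha_{n-k+1}$ and $K=C_2\sum_{m\geq0}\alpha_m$.

\subsection{Proof of Theorem \ref{theo:main}}\label{app:prf}

\begin{proof}
Condition on $(\bar Z_k,Z_k^l)$ and apply (A2$'$), \eqref{eq:local} and (A1):
\begin{equation}\label{eq:one}
\Ec\left[\|\mathcal{S}_k\|^2\right]\leq K\gamma_k^2\,\Ec\left[\|\mathcal{D}_k\|^2\right]+\beta_{k,n}\,\Ec\left[\|\bar X_k-X_k^l\|^2\right]\leq C_1(K\gamma_k^2+\beta_{k,n})\Delta_l.
\end{equation}
For $k>T$ the martingale property gives $\Ec[\mathcal{S}_k]=\gamma_k\Ec[\mathcal{D}_k]=0$, so by independence $\mathcal{S}_k$ is orthogonal to every other summand. Pythagoras' theorem, Cauchy--Schwarz on the first $n\wedge T$ summands, and \eqref{eq:one} now give
\begin{align*}
\Ec\left[\|\theta_n-\theta_n^l\|^2\right]
&=\Ec\Big[\Big\|\sum_{k\leq n\wedge T}\mathcal{S}_k\Big\|^2\Big]+\sum_{T<k\leq n}\Ec\left[\|\mathcal{S}_k\|^2\right]\\
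&\leq T\sum_{k=1}^n\Ec\left[\|\mathcal{S}_k\|^2\right]\leq TC_1K(1+\Gamma)\Delta_l.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition \ref{prop:forget}}\label{app:prop}

\begin{proof}
Take $k=T+1$, $x=x'$ and $\theta\neq\theta'$. By \eqref{eq:mart}, Jensen's inequality and (A2), for every $n>T$,
$$
\|\theta-\theta'\|^2=\left\|\Ec\left[\theta_n(k,z)-\theta_n(k,z')\right]\right\|^2\leq C_2\alpha_{n-T}\|\theta-\theta'\|^2.
$$
Thus $C_2\alpha_m\geq1$ for all $m\geq1$, and $(\alpha_m)_{m\geq 0}$ is not summable.
\end{proof}

\end{document}
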